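\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Exactly Safe and Second-Order Sharp Honest Inference\\ for Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical Bernstein confidence intervals of Yuan, Klaassen and Dette (2026) cover a regression function at a point up to an error $o(n^{-2S/(2S+1)})$. They require more than four moments and a fixed level, and they are longer than Gaussian intervals by a constant factor. We remove the coverage error and determine how much extra length this requires. Given a bound on a standardized moment of any order $\varsigma>2$, our confidence limits have at least nominal coverage for every sample size, design and level $\alpha\le 1/10$, under unknown heteroskedasticity. Their expected length exceeds that of the known-variance Gaussian interval by a relative amount of order $(\log(1/\alpha)/N)^{\min(\varsigma,4)/2-1}$, where $N$ is the local sample size. We show that this order cannot be improved by any honest procedure. With optimal weights, our one-sided limits are also optimal to this order at every homoskedastic error law in the interior of the moment class, including the term due to skewness. A version that needs no moment bound has zero undercoverage for all large $n$ under weaker assumptions than those of Yuan, Klaassen and Dette. For $S=2$, its $95\%$ interval is asymptotically $23\%$ shorter than theirs.
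\end{abstract}

\section{Introduction}

A confidence limit for the value $m(0)$ of a regression function is honest if its coverage guarantee holds over a whole smoothness class. Limits based on the normal approximation are short but may undercover. Limits based on tail inequalities protect coverage but are longer. Yuan, Klaassen and Dette \cite{YKD}, henceforth YKD, take the second route for local polynomial regression with $S$ derivatives. Their main result (Theorem 1) assumes a fixed $\alpha$ and error moments of order $\varsigma>4+1/S$. It gives one-sided coverage of at least $1-\alpha-o(n^{-2S/(2S+1)})$, with a radius asymptotic to
\begin{equation}\label{ykd}
(2S+1)\,\eta^{\frac1{2S+1}}\Big(\frac{2\log(1/\alpha)\,C_V}{4S^2n}\Big)^{\frac S{2S+1}} .
\end{equation}
Here $\eta$ is a bias budget and $C_V$ is the variance constant. Gaussian calibration would replace $2\log(1/\alpha)$ by the smaller number $z^2$, where $z=\Phi^{-1}(1-\alpha)$. YKD interpret the difference as a premium paid for reliable coverage. We ask how large this premium has to be.

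\paragraph{Our objectives}
We look for confidence limits with two properties.
\begin{enumerate}[label=\textbf{G\arabic*},ref=G\arabic*]
\item\label{G1} \textbf{Exact safety.} Each limit has coverage at least $1-\alpha$, with no remainder, even when $\alpha$ decreases with $n$.
\item\label{G2} \textbf{Second-order sharpness.} The relative excess over the known-variance Gaussian radius has the smallest order compatible with \ref{G1}.
\end{enumerate}

\paragraph{Our contributions}
Throughout, $\alpha\in(0,1/10]$ and $q=\min(\varsigma,4)$.
\begin{enumerate}[label=\textbf{C\arabic*}]
\item We construct limits that satisfy \ref{G1} for every $n$ and every design, given a bound on a standardized moment of order $\varsigma>2$. Their premium is of order $(z^2/N)^{q/2-1}$, where $N$ is the local sample size (Theorem \ref{main}). With four moments, fixed $\alpha$ and the usual bandwidth, this is $n^{-2S/(2S+1)}$ instead of a constant.
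\item In the setting of YKD, where no moment bound is known, a fully data-driven version has zero undercoverage for all large $n$, uniformly in $\alpha$. It needs only $\varsigma>2$, and its radius is \eqref{ykd} with $z^2$ in place of $2\log(1/\alpha)$ (Theorem \ref{feasible}).
\item We prove \ref{G2}. No honest procedure has a premium of smaller order, for any $\varsigma>2$ and any level with $\log(1/\alpha)\le cn$. We also find the exact leading effect of skewness on the best one-sided limit, and our limit attains it (Theorem \ref{lower}).
\end{enumerate}

\paragraph{Literature Review}
The Gaussian benchmark comes from Sacks and Ylvisaker \cite{SY}, Donoho \cite{Don} and Armstrong and Koles\'ar \cite{AK18,AK20}. When the error law is unknown, the coverage results in \cite{AK18,AK20} are asymptotic.

For a bounded mean, intervals with finite-sample validity and first-order Gaussian width go back to Romano and Wolf \cite{RW}. Ming et al.\ \cite{Ming} show that Gaffke's interval is first-order efficient at both fixed and vanishing levels. For unbounded data, the closest results are those of Derumigny, Girard and Guyonvarch \cite{DGG} and of Ramdas and Martinez-Taboada \cite{RM}. The former treat means and linear regression under kurtosis bounds, correcting the level by a term of order $n^{-1/2}$. The latter treat means under a bound on a moment of order above two, and allow martingale dependence. Both establish first-order efficiency. Hammouda, Minsker and Ndaoud \cite{HMN} determine optimal lengths for heavy-tailed means up to constant factors. Our results concern the second-order term, and to our knowledge the order we obtain is new even for a mean.

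Several ingredients are borrowed. The score function is in the spirit of Catoni \cite{Cat}. Optimizing jointly over a scale is Huber's device \cite{Hub}, used for heavy tails by Sun \cite{Sun}. Corrections for skewness are classical \cite{Hall}, and so is randomization against lattice effects \cite{Ste}. Our proof combines a change of measure with a concentration bound, as in the theory of self-normalized moderate deviations \cite{JSW,SZ,GSS}. Those theorems approximate the tail of a given statistic, with an error of order at least $N^{-1/2}$. Here the statistic is designed so that the term of that order vanishes.

\section{From Empirical-Bernstein to Self-Scaled Calibration}\label{sec2}

Let $b=\frac13+\frac1{6z^2}$, which is less than $\frac12$, and let $[\,\cdot\,]_{-1}^{1}$ denote clipping to $[-1,1]$. Define
\[
\rho(x)=\int_0^x\big[y-3b\min\{y^2,\tfrac1{36}\}\big]_{-1}^{1}\,dy,\qquad \Psi(x)=x-\rho(x).
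\]
The function $\rho$ is convex, $\rho'$ is Lipschitz, and $0\le\rho(x)\le x^2$. The function $\Psi$ is nondecreasing, $2$-Lipschitz and bounded above. On $[-\frac16,\frac16]$ we have $\Psi(x)=x-x^2/2+bx^3$ and $\rho''\ge\frac12$.

For a subspace $\mathcal V\subset\R^n$, a number $t>0$ and a vector $Z\in\R^n$, set
\begin{equation}\label{L}
\mathcal L_t(Z)=\sup_{s>0,\ \nu\in\mathcal V}\Big\{\sum_i\nu_i+s\sum_i\Psi\Big(\frac{Z_i-\nu_i}{s}\Big)-st\Big\}.
\end{equation}
This is a concave program in $\dim\mathcal V+1$ variables. With $\Psi(x)=x-x^2/2$, $\mathcal V=\{0\}$ and $t=z^2/2$, it would give the self-normalized limit $\sum Z_i-z(\sum Z_i^2)^{1/2}$. The cubic term corrects for skewness and the clipping handles heavy tails. The map $\mathcal L_t$ is positively homogeneous and nondecreasing in each coordinate, and
$\mathcal L_t(Z+\nu)=\mathcal L_t(Z)+\sum\nu_i$ for $\nu\in\mathcal V$.

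We randomize $t$ slightly. Let $\mathsf k$ be the density proportional to $(\sin(w/6)/w)^6$. It is symmetric, it has four moments, and its Fourier transform vanishes outside $[-1,1]$. Given $\tau>0$, draw $W_1,W_2$ from $\mathsf k$ conditioned on $[-\tau^{-1/2},\tau^{-1/2}]$, independently of each other and of the data. For an inflation $\xi\ge0$, put
\begin{equation}\label{t}
t=(1+\xi)\,z^2/2-\tau(W_1+W_2).
\end{equation}

\begin{proposition}[A tail bound with the Gaussian quantile]\label{core}
There are an absolute constant $A_0$ and positive constants $A,\delta_0,\xi_0$ depending only on $d$ such that the following holds. Let $\dim\mathcal V\le d$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Let $x_1,\dots,x_n$ be independent and centered. Suppose that for some $0<\delta\le\delta_0$,
\begin{equation}\label{cond}
\sum_i\E x_i^2=z^2,\qquad \max_i\E x_i^2\le\delta,\qquad \sum_i\E(x_i^2\wedge x_i^4)\le z^2\delta,\qquad z^2\max_i\Pi_{ii}\le\delta .
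\end{equation}
Then, for $\tau^2=A_0\delta$ and $0\le\xi\le\xi_0$,
\[
\P\big(\mathcal L_t(x)>0\big)\le\alpha\exp\{-z^2(\xi-A\delta)/4\}.
\]
\end{proposition}

An inflation of order $\delta$ therefore suffices for exact validity. No Cram\'er condition is needed.

\section{Self-Scaled Calibration for Local Polynomial Regression}\label{sec3}

\subsection{Exact safety at every sample size}

We observe $Y_i=m(X_i)+e_i$, $i\le n$. The design is fixed or conditioned upon. Let $\mathcal P$ be the polynomials of degree at most $S\ge0$.

\begin{assumption}\label{a1}
For known $r_1,\dots,r_n\ge0$, there is $p\in\mathcal P$ with $p(0)=m(0)$ and $|m(X_i)-p(X_i)|\le r_i$ for all $i$.
\end{assumption}

\begin{assumption}\label{a2}
The $e_i$ are independent and centered, and $\underline\sigma^2=\min_i\E e_i^2>0$. For known $\varsigma>2$ and $\kappa\ge1$, we have $\max_i\E|e_i|^\varsigma\le\kappa\,\underline\sigma^\varsigma$.
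\end{assumption}

The variances are unknown and need not vary smoothly. Some restriction on the tails is necessary \cite{BS}.

Let $w$ be nonrandom weights with $\sum w_ip(X_i)=p(0)$ for all $p\in\mathcal P$, for example local polynomial weights. Observations with $w_i=0$ play no role, so both assumptions are needed only for the others. Write
\[
\hat m=\sum w_iY_i,\quad \mathrm{bias}=\E\hat m-m(0),\quad B(w)=\sum|w_i|r_i,\quad \sigma(w)^2=\sum w_i^2\,\E e_i^2 .
\]
Take $\mathcal V=\{(w_ip(X_i))_{i\le n}:p\in\mathcal P\}$, and define
\[
N=1/\max_i\Pi_{ii},\qquad \delta=\kappa\,(z^2/N)^{q/2-1}.
\]
The number $N$ is computed from the design. For a regular design and bandwidth $h$ it is of order $nh$. Our confidence limits are
\begin{equation}\label{limits}
\hat L=\mathcal L_t\big((w_iY_i-|w_i|r_i)_i\big),\qquad \hat U=-\mathcal L_t\big((-w_iY_i-|w_i|r_i)_i\big).
\end{equation}
To describe their length, put
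\begin{equation}\label{gamma}
x_i=\frac{zw_ie_i}{\sigma(w)},\qquad \gamma=\frac1{3z^2}\sum_i\E\big[x_i^3\one\{|x_i|\le1\}\big],\qquad \varrho=\max_{i:\,w_i\ne0}\frac{r_i}{\underline\sigma}.
\end{equation}
The skewness index $\gamma$ satisfies $|\gamma|\le\sqrt\delta$. Bounds on $\med$ below hold for every median.

\begin{theorem}[Exactly safe limits]\label{main}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Take $A_0,A$ from Proposition \ref{core} with $d=S+1$, and use \eqref{t} with $\tau^2=A_0\delta$ and $\xi=A\delta$. Report $\hat L=-\infty$ and $\hat U=\infty$ if $\delta>\delta_0$. For suitable $\delta_0,C>0$ depending only on $S$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $n$, every design and every $\alpha\in(0,1/10]$,
\[
\P\big(\hat L\le m(0)\big)\ge1-\alpha,\qquad \P\big(m(0)\le\hat U\big)\ge1-\alpha .
\]
\item If $\delta\le\delta_0$ and $\varrho\le1$, then
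\begin{align*}
\tfrac12\E(\hat U-\hat L)&\le B(w)+z\sigma(w)\{1+C(\delta+\varrho^2)\},\\
\med\hat U-m(0)&\le B(w)+\mathrm{bias}+z\sigma(w)\{1+\gamma+C(\delta+\varrho^2)\},\\
m(0)-\med\hat L&\le B(w)-\mathrm{bias}+z\sigma(w)\{1-\gamma+C(\delta+\varrho^2)\}.
\end{align*}
\end{enumerate}
\end{theorem}

Using $\alpha/2$ in each limit gives a two-sided interval of level $1-\alpha$. At a bandwidth that balances bias and noise, $\varrho^2$ is of order $z^2/N\le\delta$, so the premium is $O(\delta)$. Part (a) places no condition on $\varrho$. It therefore covers the small-noise regime in which YKD observe severe undercoverage of bias-corrected normal intervals.

\begin{remark}
For the mean of i.i.d.\ data with variance $\sigma^2$ and kurtosis at most $\kappa$, take $S=0$, $r_i=0$ and $w_i=1/n$. Then $N=n$. If $\kappa z^2/n\le\delta_0$, the expected half-length is at most $z\sigma n^{-1/2}(1+C\kappa z^2/n)$. The relative correction in \cite{DGG} is at least of order $n^{-1/2}$.
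\end{remark}

\subsection{Fixed-$\eta$ limits without a known moment bound}

We now use only the information available to YKD. Let $S\ge1$ and $\psi_n=n^{-1/(2S+1)}\log n$. Their class $\Theta_0(M_S,r_S,\psi_n)$ consists of the functions whose $S$-th order Taylor remainder at $0$ is at most $M_Sr_S(|x|)|x|^S$ in absolute value for $|x|\le\psi_n$. Here $M_S$ and the nondecreasing function $r_S$ are unknown, and $r_S(0+)=0$.

\begin{assumption}\label{a3}
The pairs $(X_i,Y_i)$ are independent, and $Y_i=m(X_i)+V^{1/2}(X_i)\varepsilon_i$. The $X_i$ have a common density $f_X$ on $I=[-1,1]$ or $I=[0,1]$. Both $f_X$ and $V$ are continuous and positive at $0$. Given $X_i$, the error $\varepsilon_i$ has mean $0$, variance $1$ and $\varsigma$-th absolute moment at most $E_\varsigma$, for some unknown $\varsigma>2$ and $E_\varsigma<\infty$.
\end{assumption}

This is implied by Assumptions 1--3 of YKD. Fix a bounded kernel supported on $[-1,1]$ whose moment matrix of order $S$ on $I$ is nonsingular. Let $l_S$ be its equivalent kernel, so that $C_V=V(0)\int_Il_S^2/f_X(0)$. Given $\eta>0$, proceed as follows.
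\begin{enumerate}[label=(\arabic*)]
\item Use the observations with $\psi_n/2<|X_i|\le\psi_n$ to estimate $C_V$. Replace $V(0)$ by the mean squared residual of a least squares fit from $\mathcal P$, and $f_X(0)$ by the histogram estimate on this set. Call the result $\tilde C_V$.
\item Let $w$ be the local polynomial weights of order $S$ with bandwidth
\[
\tilde h=\min\Big\{\psi_n/2,\ \big(z^2\tilde C_V/(4S^2\eta^2n)\big)^{1/(2S+1)}\Big\}.
\]
\item Compute \eqref{limits} with $r_i=\eta|X_i|^S/\int_I|l_S(v)||v|^Sdv$ and the nonrandom value $t=(1+\xi_n)z^2/2$, where $\xi_n=(\log n)^{-3}$. Report $\R$ if a step is undefined or if $z^2/N>\exp(-\sqrt{\log n})$.
\end{enumerate}

\begin{theorem}[Fixed-$\eta$ limits with zero undercoverage]\label{feasible}
Under Assumption \ref{a3} there is $n_0$ such that, for all $n\ge n_0$, all $\alpha\in(0,1/10]$ and all $m\in\Theta_0(M_S,r_S,\psi_n)$,
\[
\P\big(\hat L\le m(0)\big)\ge1-\alpha,\qquad \P\big(m(0)\le\hat U\big)\ge1-\alpha .
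\]
For fixed $\alpha$, both $\hat U-\hat m$ and $\hat m-\hat L$ equal
\[
(1+o_{\P}(1))\,(2S+1)\,\eta^{\frac1{2S+1}}\Big(\frac{z^2C_V}{4S^2n}\Big)^{\frac S{2S+1}} .
\]
\end{theorem}

The ratio of this radius to \eqref{ykd} is $\{z^2/(2\log(1/\alpha))\}^{S/(2S+1)}<1$. For $S=2$ it is $0.73$ for a one-sided and $0.77$ for a two-sided $95\%$ interval. For a single fixed $\alpha$, eventual exact coverage could also be obtained by slowly inflating a normal interval; see \cite[Proposition 2.2]{DGG}. That argument gives neither uniformity in $\alpha$ nor the premium of Theorem \ref{main}.

\section{The Price of Exact Safety}\label{sec4}

Let $r_i=M|X_i|^\beta$ with $\beta>S\ge1$. This is the H\"older-type case $r_S(v)=v^{\beta-S}$ of the class of YKD. Assume that the design is \emph{regular}: it lies in $I$, and every subinterval of $I$ of length $l\ge n^{-1/2}$ contains between $c_1nl$ and $c_2nl$ design points. An i.i.d.\ design with density bounded above and below is regular with probability tending to one. Fix $\sigma>0$ and define
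\[
R^*=\min_w\{B(w)+z\sigma\|w\|\},\qquad h=(z^2/n)^{\frac1{2\beta+1}},\qquad \delta_*=h^{\beta(q-2)} .
\]
The minimum is over weights that reproduce $\mathcal P$, and $w^*$ denotes the minimizer from Lemma \ref{SYlemma}. For $N(0,\sigma^2)$ errors with known $\sigma$, the number $R^*$ is the smallest median excess of an honest upper limit at a polynomial $m$ \cite{AK18}.

Call a possibly randomized limit $\tilde U$ \emph{honest} if $\P(m(0)\le\tilde U)\ge1-\alpha$ whenever Assumptions \ref{a1} and \ref{a2} hold. For a law $\P_0$ of the data, put
\[
\mathcal U(\P_0)=\inf_{\tilde U\text{ honest}}\ \med_{\P_0}\tilde U-m(0).
\]
The competing limits may be tailored to $\P_0$.

\begin{theorem}[Second-order optimality]\label{lower}
Let $\kappa'<\kappa$. Under $\P_0$, let $m\in\mathcal P$, and let the errors be independent and centered with $\E e_i^2=\sigma^2$ and $\E|e_i|^\varsigma\le\kappa'\sigma^\varsigma$. There are $h_0,c,C>0$, depending only on $(S,\beta,M,\sigma,\varsigma,\kappa,\kappa',c_1,c_2)$, such that the following hold whenever $\alpha\le1/10$ and $h\le h_0$.
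\begin{enumerate}[label=(\alph*)]
\item With $\gamma$ computed for $w^*$,
\[
\big|\,\mathcal U(\P_0)-R^*-\gamma z\sigma\|w^*\|\,\big|\le C\delta_*R^* .
\]
The limit $\hat U$ of Theorem \ref{main} with weights $w^*$ attains the upper bound. It also satisfies $\frac12\E(\hat U-\hat L)\le(1+C\delta_*)R^*$.
\item If the errors under $\P_0$ are Gaussian, then
\[
c\Big(\frac{z^2}n\Big)^{\frac{\beta(q-2)}{2\beta+1}}\ \le\ \frac{\mathcal U(\P_0)}{R^*}-1\ \le\ C\Big(\frac{z^2}n\Big)^{\frac{\beta(q-2)}{2\beta+1}} .
\]
\end{enumerate}
The same statements hold for lower limits, with $-\gamma$ in place of $\gamma$.
\end{theorem}

Part (b) identifies the order of the premium. It improves with the number of moments up to four, and further moments do not help. Part (a) shows that the skewness term in Theorem \ref{main} is unavoidable. Our limit attains it without knowing the shape of the error law.

\section{Conclusions}

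Exact coverage does not require a constant-factor increase in length. The necessary and sufficient relative increase is of order $(\log(1/\alpha)/N)^{\min(\varsigma,4)/2-1}$.

The results have three limitations. First, Theorem \ref{main} uses a randomized critical value, and we have not computed its constants $A_0,A,\delta_0$ or studied its numerical performance. The procedure of Theorem \ref{feasible} needs neither randomization nor these constants. Second, the weights in Theorem \ref{lower} are tuned to $\sigma$. Coverage does not depend on this tuning, but for a data-driven bandwidth we have established only the first-order length. Third, our two-sided intervals are equal-tailed, like those of YKD, and optimality refers to each limit. The asymptotically valid folded-normal intervals of \cite{AK20} share the error between the tails and can be shorter.

\appendix
\section{Proof of Results in Section \ref{sec2}}\label{appA}

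We write $g_v$ for the $N(0,v)$ density and $\bar\Phi=1-\Phi$. The constant $A_0$ is the one that Lemma \ref{edge} gives for an absolute $C_0$ large enough for all uses in Appendices \ref{appA} and \ref{appB}. In the proofs of Proposition \ref{core} and Theorem \ref{main}, all other constants depend only on $d$, and $\delta_0,\xi_0$ are decreased as needed.

\medskip\noindent\textbf{Proof of Proposition \ref{core}.}
Put
\[
k=z^2\delta,\quad v_i=\E x_i^2,\quad u=\sum\E[x_i^3\one\{|x_i|\le1\}],\quad \theta=\xi z^2/2,\quad k_\theta=k+\theta^2/z^2,
\]
and $\zeta=\tau(W_1+W_2)$. Thus $t=z^2/2+\theta-\zeta$ and $|\zeta|\le2\sqrt\tau$. By \eqref{cond} and the Cauchy--Schwarz inequality,
\begin{equation}\label{basic}
\sum v_i^2\le k,\qquad |u|\le\sum\E(|x_i|^3\wedge1)\le z\sqrt k=z^2\sqrt\delta .
\end{equation}

Two facts will be used repeatedly. First, suppose that $|F(x)|\le C(1+x^2)$, and that $F(x)=F_1x+F_2x^2+F_3x^3+O(x^4)$ near $0$ with bounded coefficients. Then $F$ differs from $F_1x+F_2x^2+F_3x^3\one\{|x|\le1\}$ by $O(x^2\wedge x^4)$, so
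\begin{equation}\label{rule}
|\E F(x_i)|\le Cv_i,\qquad \sum\E F(x_i)=F_2z^2+F_3u+O(k).
\end{equation}
Second, let $\Sigma$ be a sum of independent centered variables bounded by $C$, with $\Var\Sigma\le Ck$. Bennett's bound on the moment generating function gives, for each fixed $\Lambda>0$,
\begin{equation}\label{cosh}
\E\cosh(\Lambda\Sigma)-1\le e^{C_\Lambda k}-1 .
\end{equation}

\noindent\textbf{Step 1} (Removing the supremum).
Let $\phi_i^\top$ be the rows of a matrix whose columns are an orthonormal basis of $\mathcal V$. Then $z|\phi_i|\le\sqrt\delta\le\frac1{24}$. Parametrize $s=1-\lambda_0$ and $\nu_i=-z\phi_i^\top\lambda'$ by $\lambda=(\lambda_0,\lambda')$. With $\Xi_i=(x_i,z\phi_i^\top)^\top$,
\[
y_i:=\frac{x_i-\nu_i}s=x_i+\frac{\Xi_i^\top\lambda}s,\qquad
\mathcal L_t(x)=\sum x_i-\inf_{\lambda_0<1}\mathcal J(\lambda),\qquad \mathcal J(\lambda)=s\sum\rho(y_i)+st .
\]
The function $\mathcal J$ is convex, being a sum of perspectives of a convex function and a linear term. Let $\chi(x)=x\rho'(x)-\rho(x)$, which is bounded and equals $x^2/2-2bx^3$ near $0$. Let $\mathbf e_0$ be the first unit vector, and define
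\[
d_i=\big(\chi(x_i),\,z\rho'(x_i)\phi_i^\top\big)^\top,\qquad D=\sum d_i-t\,\mathbf e_0,\qquad \mathbf H=\sum\one\{|x_i|\le\tfrac1{24}\}\,\Xi_i\Xi_i^\top .
\]
If $|\lambda|\le\frac12$ and $|x_i|\le\frac1{24}$, then $|y_i|\le\frac18$. Hence, for $|\lambda|\le\frac12$ and every $i$,
\[
\rho(y_i)\ge\rho(x_i)+\rho'(x_i)(y_i-x_i)+\tfrac14(y_i-x_i)^2\one\{|x_i|\le\tfrac1{24}\}.
\]
Multiplying by $s\le\frac32$ and summing gives $\mathcal J(\lambda)\ge\mathcal J(0)+D^\top\lambda+\frac16\lambda^\top\mathbf H\lambda$.

Let $\mathcal G=\{\mathbf H\succeq\frac12z^2\mathbf I,\ |D|\le z^2/24\}$. On $\mathcal G$ we have $\mathcal J\ge\mathcal J(0)$ on the sphere $|\lambda|=\frac12$, and by convexity also outside it. Inside it, $\mathcal J\ge\mathcal J(0)-3|D|^2/z^2$. Therefore, on $\mathcal G$,
\begin{equation}\label{lin}
0\le\mathcal L_t(x)-\Big(\sum\Psi(x_i)-t\Big)\le3|D|^2/z^2 .
\end{equation}

\noindent\textbf{Step 2} (The event $\mathcal G$).
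We have $|d_i|\le C\{x_i^2\wedge1+\sqrt\delta\,(|x_i|\wedge1)\}$. With \eqref{basic} and \eqref{rule}, this gives
\begin{equation}\label{dmom}
\sum\E|d_i|^2\le Ck,\qquad \Big|\sum\E d_i-\tfrac12z^2\mathbf e_0\Big|\le Cz^2\sqrt\delta .
\end{equation}
Next, $\sum\E\,\Xi_i\Xi_i^\top=z^2\mathbf I$, and the indicator in $\mathbf H$ removes at most $C\sum\E[x_i^2\one\{|x_i|>\frac1{24}\}]\le Ck$ from each entry. The summands of each entry of $\mathbf H$ are bounded. Their second moments add up to at most $Ck$, by \eqref{cond} and $\sum|\phi_i|^2\le d$.

For small $\delta_0,\xi_0$, the event $\mathcal G^c$ thus forces some centered entry $\Sigma$ of $\sum d_i$ or of $\mathbf H$ to satisfy $|\Sigma|\ge cz^2$. Apply Markov's inequality to \eqref{cosh} with $\Lambda=3/c$. Since $\cosh(3z^2)-1\ge e^{2z^2}$, $e^{-z^2}\le C\alpha$ and $\theta\le z^2$,
\begin{equation}\label{bad}
\P(\mathcal G^c)\le C\alpha e^{-\theta}(e^{Ck}-1).
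\end{equation}

\noindent\textbf{Step 3} (Change of measure).
Let $M_i=\E e^{\Psi(x_i)}$. Under a new measure $\Q$, keep all variables independent. Give $x_i$ the density $e^{\Psi}/M_i$ relative to its original law. Give $W_j$ the Lebesgue density proportional to $(1+\tau w+\tau^2w^2)\mathsf k(w)$ on $\R$. The characteristic function of this density vanishes outside $[-1,1]$, its mean is $O(\tau)$, and its second moment is $O(1)$.

Near $0$, up to $O(x^4)$,
\[
e^\Psi=1+x+\frac{x^3}{6z^2},\qquad \Psi e^\Psi=x+\frac{x^2}2+\Big(b-\frac12\Big)x^3,\qquad \Psi^2e^\Psi=x^2,\qquad \Psi^3e^\Psi=x^3 .
\]
All four functions are bounded. By \eqref{rule} and \eqref{basic}, $M_i=1+O(v_i)$ and $\sum\log M_i=u/(6z^2)+O(k)$.

Put $T=\sum\Psi(x_i)+\zeta$. The conditioning of $W_j$ under $\P$ removes mass $O(\tau^2)$, and $1+y+y^2\ge e^y$ for $|y|\le1$. Hence
\begin{equation}\label{RN}
\frac{d\P}{d\Q}\le\exp\Big\{-T+\frac u{6z^2}+Ck\Big\}\one_{\mathcal W},\qquad \mathcal W=\{|\tau W_1|\le1,\ |\tau W_2|\le1\}.
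\end{equation}
Under $\Q$, Lemma \ref{edge} applies to $U_i=\Psi(x_i)$ and $\zeta$. By the expansions above,
\begin{equation}\label{aQ}
a_1=z^2/2+(b-\tfrac12)u+O(k),\qquad a_2=z^2+O(k),\qquad a_3=u+O(k).
\end{equation}
Finally, $e^{\Psi(x)}/M_i$ is bounded and differs from $1$ by at most $C(|x|\wedge1+v_i)$. By \eqref{basic} and the bound on $|d_i|$, it follows that \eqref{dmom} also holds under $\Q$.

\medskip\noindent\textbf{Step 4} (The quadratic remainder).
Since $v_i\le\delta$, we can split the indices into sets $I_1,I_2$ with $\sum_{I_j}v_i\ge z^2/3$. By Lemma \ref{edge}, each $\sum_{I_j}\Psi(x_i)+\tau W_j$ has a $\Q$-density bounded by $C/z$. Define
\[
D_j=\sum_{I_j}(d_i-\E_\Q d_i)+\tau W_j\mathbf e_0,\qquad \Delta_j=\min\{9|D_j|^2/z^2,\ z^2\}.
\]
On $\mathcal G$ we have $3|D|^2/z^2\le z^2$. So \eqref{dmom} under $\Q$ gives $3|D|^2/z^2\le\Delta_1+\Delta_2+Ck_\theta$ on $\mathcal G$. By \eqref{lin},
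\begin{equation}\label{incl}
\mathcal G\cap\{\mathcal L_t(x)>0\}\subset\{T>t'\}\cup\bigcup_{j=1,2}\{t'-2\Delta_j<T\le t'\},\qquad t'=\frac{z^2}2+\theta-Ck_\theta .
\end{equation}

Note that $\Delta_j\le\min\{9|D_j|^2,3|D_j|\}$ and $\log\cosh y\ge c\min\{y^2,|y|\}$. For a large constant $\Lambda$, it follows that
\[
e^{2\Delta_j}-1\le\sum_\Sigma\big(\cosh(\Lambda\Sigma)-1\big)+\cosh(\Lambda\tau W_j)-1,
\]
where $\Sigma$ runs over the coordinates of $\sum_{I_j}(d_i-\E_\Q d_i)$. Condition on $W_j$ and $(x_i)_{i\in I_j}$. This fixes $\Delta_j$, while the other half keeps the conditional density of $T$ below $C/z$. Using \eqref{cosh} under $\Q$ and $\tau^2\le Ck$, we obtain
\begin{equation}\label{band}
\E_\Q\big[e^{t'-T}\one\{t'-2\Delta_j<T\le t'\}\one_{\mathcal W}\big]\le\frac Cz\,\E_\Q\big[(e^{2\Delta_j}-1)\one\{|\tau W_j|\le1\}\big]\le\frac Cz(e^{Ck}-1).
\end{equation}

\noindent\textbf{Step 5} (Cancellation of skewness).
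Let $g=g_{z^2}$ and $G(y)=\int_0^\infty e^{-r}g(y+r)\,dr$. Then $G(0)=\alpha e^{z^2/2}\ge c/z$ and $|G^{(j)}|\le C_jz^{-j-1}$. Integration by parts gives $G'=G-g$. Consequently $G'(0)=G(0)-g(0)<0$ and $G'''(0)=G'(0)+g(0)/z^2$. Our choice of $b$ yields
\begin{equation}\label{cancel}
(\tfrac12-b)\,G'(0)-\tfrac16G'''(0)=-\frac{G(0)}{6z^2}.
\end{equation}

By \eqref{aQ}, $y:=t'-a_1=\theta+(\frac12-b)u+O(k_\theta)$, and so $y^2+u^2\le Cz^2k_\theta$. Replacing $(a_2,a_3)$ by $(z^2,u)$ changes the approximating density in Lemma \ref{edge} by $O(\delta/z)$. Taylor's formula, \eqref{cancel} and $\theta G'(0)\le0$ therefore give
\[
\E_\Q\big[e^{t'-T}\one\{T>t'\}\big]=G(y)-\frac u6G'''(y)+O(\delta/z)\le G(0)\Big\{1-\frac u{6z^2}+Ck_\theta\Big\}.
\]
Combining this with \eqref{RN}, \eqref{incl} and \eqref{band},
\[
\P(\mathcal G,\ \mathcal L_t(x)>0)\le\alpha e^{-\theta+Ck_\theta}\,e^{u/(6z^2)}\Big\{1-\frac u{6z^2}+C(e^{Ck_\theta}-1)\Big\}.
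\]
Now use $|u|\le z^2$, the inequality $e^y(1-y)\le1$, and $1+C(e^y-1)\le e^{Cy}$ for $y\ge0$, $C\ge1$. Adding \eqref{bad} gives
\[
\P(\mathcal L_t(x)>0)\le\alpha e^{-\theta+Ck_\theta}=\alpha\exp\{-z^2(\xi/2-C\delta-C\xi^2/4)\}.
\]
The proposition follows with $\xi_0\le1/C$ and $A=4C$. \qed

\section{Proof of Results in Section \ref{sec3}}\label{appB}

\noindent\textbf{Proof of Theorem \ref{main}.}
Assume $\delta\le\delta_0$, with $A\delta_0\le\xi_0$. It suffices to treat $\hat L$. Replacing $Y$ by $-Y$ gives the statements for $\hat U$, with the signs of $u$ and of the bias reversed.

\medskip\noindent\textbf{Step 1} (Coverage).
Since $w\in\mathcal V$, we have $w_i^2/\|w\|^2\le\Pi_{ii}\le1/N$. Also $\sigma(w)\ge\underline\sigma\|w\|$ and $z^2/N\le1$. For the $x_i$ in \eqref{gamma}, this gives $\E x_i^2\le\kappa z^2/N\le\delta$, $z^2\Pi_{ii}\le\delta$, and
\[
\sum\E(x_i^2\wedge x_i^4)\le\sum\E|x_i|^q\le\kappa\sum(z|w_i|/\|w\|)^q\le z^2\delta .
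\]
So \eqref{cond} holds. Let $s_*=\sigma(w)/z$ and $\mu_i=\{w_i(m-p)(X_i)-|w_i|r_i\}/s_*$, with $p$ from Assumption \ref{a1}. By the equivariance and homogeneity of $\mathcal L_t$,
\begin{equation}\label{rep}
\hat L=m(0)+s_*\mathcal L_t(x+\mu).
\end{equation}
Each $\mu_i$ is nonpositive, so $\mathcal L_t(x+\mu)\le\mathcal L_t(x)$. Proposition \ref{core} with $\xi=A\delta$ proves (a).

\medskip\noindent\textbf{Step 2} (Expected length).
Let $k'=z^2(\delta+\varrho^2)$. We have $\|\mu\|\le2z\varrho$, $|\mu_i|\le2\sqrt\delta\varrho\le\frac1{12}$ and $s_*\sum\mu_i=\mathrm{bias}-B(w)$. Take $s=1$ and $\nu=0$ in \eqref{L}, and use $\Psi(\mu_i)\ge\mu_i-\mu_i^2$. With $U_i=\Psi(x_i+\mu_i)-\Psi(\mu_i)$, this gives
\begin{equation}\label{low}
\hat L\ge m(0)+\mathrm{bias}-B(w)+s_*\Big\{\sum U_i+\zeta-z^2/2-Ck'\Big\}.
\end{equation}
Here $|U_i|\le2|x_i|$ and $|U_i-\Psi(x_i)|\le C|\mu_ix_i|$. Considering $|x_i|\le\frac1{12}$ and $|x_i|>\frac1{12}$ separately, we also find
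\[
U_i-\Psi(x_i)=(\Psi'(\mu_i)-1)x_i+O(|\mu_i|x_i^2).
\]
Thus the sums $a_1,a_2,a_3$ of Lemma \ref{edge} for $U_i$ and for $\Psi(x_i)$ differ by $O(k+\sum|\mu_i|v_i)$, which is $O(k+z^2\sqrt\delta\varrho)$. By \eqref{rule} and \eqref{basic},
\[
a_1=-z^2/2+bu+O(k'),\qquad a_2=z^2(1+O(\sqrt\delta)),\qquad a_3/a_2=u/z^2+O(\delta+\sqrt\delta\varrho).
\]
Take expectations in \eqref{low} and add the corresponding bound for $\hat U$. The bias and the terms $bu$ cancel, which proves the first bound in (b).

\medskip\noindent\textbf{Step 3} (Medians).
Removing the conditioning of $W_1,W_2$ changes probabilities by $O(\delta)$, and Lemma \ref{edge} then applies to $\sum U_i+\zeta$. Let $\epsilon=a_3/(6a_2^{3/2})=O(\sqrt\delta)$. We obtain
\[
\P\Big(\sum U_i+\zeta\le a_1+y\sqrt{a_2}\Big)=\Phi(y)+\epsilon(1-y^2)g_1(y)+O(\delta).
\]
At $y=-\epsilon-C_1\delta$, with $C_1\sqrt\delta\le1$, the right side is $\frac12-C_1g_1(0)\delta+O(\delta)$. This is less than $\frac12$ for a large constant $C_1$. So every median of $\sum U_i+\zeta$ exceeds
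\[
a_1-\frac{a_3}{6a_2}-C_1\delta\sqrt{a_2}\ \ge\ -\frac{z^2}2+\frac u3-Ck' .
\]
Insert this in \eqref{low}, and note that $s_*z^2=z\sigma(w)$ and $s_*u/3=\gamma z\sigma(w)$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{feasible}.}

\noindent\textbf{Step 1} (Coverage).
Condition on the design and on the responses used to compute $\tilde C_V$. The weights are then fixed and supported on $|X_i|\le\psi_n/2$. The errors there remain independent, with their laws given $X_i$. For large $n$ we have $M_Sr_S(\psi_n)\le\eta/\int_I|l_S(v)||v|^Sdv$, and $V$ varies by at most a factor $2$ on this window. So Assumptions \ref{a1} and \ref{a2} hold on the support of $w$, with $\kappa=2^{\varsigma/2}E_\varsigma$. Unless $\R$ is reported,
\[
\delta\le\kappa\exp\{-(q/2-1)\sqrt{\log n}\}=o(\xi_n^3),
\]
uniformly in $\alpha$ and the design.

Let $t^*$ be the random value \eqref{t} with $\xi=\xi_n/2$ and $\tau^2=A_0\delta$. By Chebyshev's inequality, $\P(t^*\le t)\ge1-C\delta/\xi_n^2$. Since $\mathcal L_t$ is nonincreasing in $t$ and $t^*$ is independent of $x$, Proposition \ref{core} gives
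\[
\P(\mathcal L_t(x)>0)\,(1-C\delta/\xi_n^2)\le\P(\mathcal L_{t^*}(x)>0)\le\alpha e^{-\xi_n/16}
\]
for large $n$. As $\delta/\xi_n^2=o(\xi_n)$, we get $\P(\mathcal L_t(x)>0)\le\alpha$ for all $n\ge n_0$, where $n_0$ depends on neither $\alpha$ nor $m$. Coverage follows from \eqref{rep} and $\mu\le0$.

\medskip\noindent\textbf{Step 2} (Length).
Fix $\alpha$. The pilot set contains of order $n\psi_n$ points. On it, the Taylor remainders tend to zero uniformly, and the projection of the errors onto $\mathcal P$ has squared norm $O_\P(1)$. The law of large numbers for the uniformly integrable $e_i^2$ then gives $\tilde C_V\to C_V$ in probability.

Given the pilot observations and their indices, $\tilde h$ is fixed and the other design points are i.i.d. The law of large numbers for the local moment matrices gives $\max_i|n\tilde hf_X(0)w_i-l_S(X_i/\tilde h)|\to0$ in probability. Applying it again, we find that $n\tilde h/N=O_\P(1)$ and
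\[
B(w)=\eta\tilde h^S(1+o_\P(1)),\qquad \sigma(w)^2=\frac{C_V}{n\tilde h}(1+o_\P(1)).
\]
In particular, $\R$ is reported with probability tending to zero.

Let $\mathcal R(Z)=\sum Z_i-\mathcal L_t(Z)$, so that $\hat m-\hat L=B(w)+s_*\mathcal R(x+\mu)$. The map $\mathcal R$ is convex and positively homogeneous, hence subadditive. Since $0\le\rho(y)\le y^2$, it satisfies $0\le\mathcal R(Z)\le2\sqrt t\,\|Z\|$. Thus $|\mathcal R(x+\mu)-\mathcal R(x)|\le4\sqrt t\,z\varrho\to0$.

The moment bounds in Step 2 of Appendix \ref{appA} give $D\to0$ and $\mathbf H\to z^2\mathbf I$ in probability. Also $|\rho(y)-\chi(y)|\le C(|y|^3\wedge y^2)$, so $\sum\E|\rho(x_i)-\chi(x_i)|\to0$. By \eqref{lin}, $\mathcal R(x)=\sum\rho(x_i)+t+o_\P(1)=z^2+o_\P(1)$. Hence
\[
\hat m-\hat L=(1+o_\P(1))\big\{\eta\tilde h^S+z\sqrt{C_V/(n\tilde h)}\big\}.
\]
Substituting $\tilde h$ gives the stated radius. The proof for $\hat U$ is the same. \qed

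\section{Proof of Results in Section \ref{sec4}}

\noindent\textbf{Proof of Theorem \ref{lower}.}
By rescaling and subtracting a polynomial, assume $\sigma=1$ and $m=0$. We use the notation of Lemma \ref{SYlemma}, and write $\E_0,\E_1$ for expectations under $\P_0,\P_1$. Note that $z^2=nh^{2\beta+1}\asymp|J|h^{2\beta}$. Since $(\log\bar\Phi)'(y)\le-y$, we also have
\begin{equation}\label{mills}
\bar\Phi(z_1)\ge\alpha\,e^{(z^2-z_1^2)/2}\qquad(0\le z_1\le z).
\end{equation}

\noindent\textbf{Step 1} (Upper bounds).
For $w^*$, Lemma \ref{SYlemma} gives $\delta+\varrho^2\le C\delta_*$ and $z\|w^*\|\asymp R^*\asymp h^\beta$. The bias is zero. All upper bounds follow from Theorem \ref{main}, with $\gamma=0$ for Gaussian errors.

\medskip\noindent\textbf{Step 2} (An alternative for part (a)).
Put $k=z^2\delta_*$ and $f=f^z$. Then $x_i=f_ie_i$ and $\sum f_i=z/\|w^*\|$. Also $u=3z^2\gamma$ satisfies $|u|\le Cz^2\sqrt{\delta_*}$. Let $C_2$ be a constant chosen below, and set
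\[
\epsilon=\|w^*\|(u/3-C_2k)/z,\qquad \tilde f=\mathsf s(p_z+\epsilon),\qquad z_1^2=z^2-2C_2k .
\]
We take $h_0$ so small that $C_2\sqrt{\delta_*}\le1$. The constants in Steps 2 and 3 then do not depend on $C_2$. We have $|\tilde f_i-f_i|\le|\epsilon|\le Ch^\beta\sqrt{\delta_*}$. The squared soft-threshold function has a Lipschitz derivative, so
\[
\|\tilde f\|^2=z^2+2\epsilon\sum f_i+O(\epsilon^2|J|)=z_1^2+2u/3+O(k).
\]

For a small constant $c_0$, define
\[
\bar e_i=e_i\one\{|e_i|\le c_0h^{-\beta}\},\qquad y_i=\tilde f_i(\bar e_i-\E_0\bar e_i)/\E_0\bar e_i^2 .
\]
The moment bound gives
\[
1-\E_0\bar e_i^2\le C\delta_*,\quad |\E_0\bar e_i|\le Ch^\beta\delta_*,\quad \E_0\bar e_i^4\le C\delta_*h^{-2\beta},\quad \E_0|\bar e_i|^3\le C\sqrt{\delta_*}\,h^{-\beta}.
\]
Choosing $c_0$ and then $h_0$ small makes $\max_i|y_i|$ as small as we wish, and in particular at most $\frac12$. Define $d\P_1/d\P_0=\prod(1+y_i)$. Under $\P_1$ the $Y_i$ are independent with means $\tilde f_i$. So Assumption \ref{a1} holds with $m(0)=R^*+\epsilon$. Assumption \ref{a2} holds because $\kappa'<\kappa$ and the $y_i$ and $\tilde f_i$ are uniformly small.

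The same moment bounds give
\[
\sum\E_0y_i^2=\|\tilde f\|^2+O(k),\qquad \sum\E_0y_i^4=O(k),\qquad \sum\E_0y_i^3=\sum f_i^3\E_0\bar e_i^3+O(k)=u+O(k).
\]
For the last equality, note that $|f_i\bar e_i|\le1$, so the two truncations differ by at most $f_i^2(1-\E_0\bar e_i^2)$. Write $\ell=\log(d\P_0/d\P_1)=\sum U_i$, with $U_i=-\log(1+y_i)$. In the notation of Lemma \ref{edge}, a Taylor expansion gives
\[
a_1=z_1^2/2+O(k),\qquad a_2=z_1^2-u/3+O(k),\qquad a_3=-u+O(k).
\]

\noindent\textbf{Step 3} (Lower bound in part (a)).
Let $\tilde U$ be honest and $\varphi=\one\{\tilde U<R^*+\epsilon\}$, so that $\E_1\varphi\le\alpha$. With $H(x)=(1-e^{-x})_+$, we have for every $y$
\begin{equation}\label{NP}
\E_0\varphi\le e^{a_1+y}\alpha+\E_0H(\ell-a_1-y).
\end{equation}
Let $\zeta=\tau W$ with $W\sim\mathsf k$ independent, where $\tau^2$ is the multiple of $\delta_*$ required by Lemma \ref{edge}. Since $H(x)+x^2/2$ is convex, $H(x)\le\E H(x+\zeta)+C\delta_*$. Since $H$ has total variation one, Lemma \ref{edge} then gives
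\[
\E_0H(\ell-a_1-y)\le\Gamma(y)+C\delta_*,\qquad \Gamma(y)=\int H(x-y)f_E(x)\,dx .
\]

With $g=g_{z_1^2}$, we have $f_E=g+\frac u6(g'''-g'')$ up to $O(\delta_*)$ in $L^1$. Both $\int_0^\infty(g'''-g'')$ and $\int_0^\infty e^{-x}(g'''-g'')\,dx$ equal $-g''(0)$. Hence
\[
\Gamma(0)=\tfrac12-e^{z_1^2/2}\bar\Phi(z_1)+O(\delta_*).
\]
For $0\le y\le z$ we have $\Gamma'(y)=-\int_0^\infty e^{-x}f_E(x+y)\,dx\le-c/z$. So for $y=C_3z\delta_*$ with $C_3$ large, the last term of \eqref{NP} is less than $\frac12-e^{z_1^2/2}\bar\Phi(z_1)$.

For this $y$ we have $a_1+y\le z_1^2/2+C_4k$. Choose $C_2=C_4$. By \eqref{mills}, the first term on the right of \eqref{NP} is at most $e^{z_1^2/2}\bar\Phi(z_1)$. Thus $\E_0\varphi<\frac12$, and
\[
\med\tilde U\ge R^*+\epsilon=R^*+(\gamma-C_2\delta_*)\,z\|w^*\| .
\]
This proves (a).

\medskip\noindent\textbf{Step 4} (Reduction for part (b)).
Now let $\epsilon=c_0\delta_*$ with a new small constant $c_0$. Put $y=z(1+\epsilon)$ and $f=f^y$. Since $R^*\le B(w^y)+z\|w^y\|$, Lemma \ref{SYlemma} gives
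\[
\omega(y)\ge R^*+\epsilon z\|w^y\|\ge(1+c\delta_*)R^* .
\]
Suppose an honest $\tilde U$ has a median below $\omega(y)$. Then $\varphi=\one\{\tilde U<\omega(y)\}$ satisfies $\E_0\varphi\ge\frac12$. We reach a contradiction by constructing a law $\P_1$ that has means $f_i$, satisfies Assumption \ref{a2}, and has $\E_1\varphi>\alpha$.

\medskip\noindent\textbf{Step 5} (The case $\varsigma\le4$).
We use rare contamination, an idea that goes back to \cite{BS}. Let $\lambda=(1-\epsilon)/(1+\epsilon)$ and $\pi=\epsilon z^2/(4|J|)\asymp\epsilon h^{2\beta}$. Under $\P_1$, let
\[
Y_i=\lambda f_i+Z_i+(1-\lambda)f_iB_i/\pi,
\]
with independent $Z_i\sim N(0,1)$ and $B_i\sim\mathrm{Bernoulli}(\pi)$. The means are $f_i$ and the variances are at least one. The non-Gaussian part of the error has $L^q$ norm at most $C\epsilon h^\beta\pi^{1/q-1}\le Cc_0^{1/q}$. Since $\E|Z_i|^q\le\kappa'<\kappa$, Assumption \ref{a2} holds for small $c_0$.

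With probability $(1-\pi)^{|J|}\ge e^{-\epsilon z^2/2}$, all $B_i$ with $i\in J$ vanish. In that case $Y\sim N(\lambda f,\mathbf I)$, and $\|\lambda f\|=z(1-\epsilon)$. The Neyman--Pearson lemma and \eqref{mills} give
\[
\E_1\varphi\ge e^{-\epsilon z^2/2}\,\bar\Phi\big(z(1-\epsilon)\big)\ge\alpha\,e^{\epsilon(1-\epsilon)z^2/2}>\alpha .
\]

\noindent\textbf{Step 6} (The case $\varsigma>4$).
We inflate the variance, as in \cite{LS}. Let $v=1+10\epsilon$ and $z_1=y/v$. Under $\P_1$, let $Y_i\sim N(f_i,v)$ for $i\in J$ and $Y_i\sim N(0,1)$ otherwise. Assumption \ref{a2} holds for small $\epsilon$.

Choose orthonormal coordinates $Z_1,\dots,Z_{|J|}$ on $\R^J$ with $Z_1=\sum f_iY_i/y$. Direct calculation gives
\[
\log\frac{d\P_0}{d\P_1}\le\ell_1+5\epsilon(z_1^2+1),\quad \ell_1=\frac{z_1^2}2-z_1Z_1+\ell_2,\quad \ell_2=\frac12\sum_{j\ge2}\big\{\log v-(1-v^{-1})Z_j^2\big\}.
\]
Here $\delta_*=h^{2\beta}$, so $|\E_0\ell_2|+\Var_0\ell_2\le C|J|\epsilon^2\le Cc_0\epsilon z^2$.

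Among tests with $\E_0\varphi\ge\frac12$, the quantity $\E_0[\varphi e^{-\ell_1}]$ is smallest for $\one\{\ell_1>a\}$, where $a$ is the median of $\ell_1$. Put $\Delta=(a-z_1^2/2-\ell_2)/z_1$. Integrating over $Z_1$ shows that $\E_0\Phi(\Delta)=\frac12$, and that the minimum equals $\E_0[e^{-\ell_2}\bar\Phi(z_1+\Delta)]$. By Taylor's formula, $|\Phi(\E_0\Delta)-\frac12|\le\Var_0\Delta$. This variance is small, so $|\E_0\Delta|\le C\Var_0\Delta$.

We have $(\log\bar\Phi)''\ge-1$ and $|(\log\bar\Phi)'(z_1)|\le z_1+1$. Jensen's inequality therefore gives
\[
\log\E_0[\varphi e^{-\ell_1}]\ge\log\bar\Phi(z_1)-\E_0\ell_2-(z_1+1)|\E_0\Delta|-\tfrac12\E_0\Delta^2\ge\log\bar\Phi(z_1)-Cc_0\epsilon z^2 .
\]
Finally, $(z^2-z_1^2)/2=(9+O(\epsilon))\epsilon z^2$. Since $z^2\ge1.64$, we also have $5(z_1^2+1)\le8.1z^2$. By \eqref{mills},
\[
\log\E_1\varphi\ge\log\alpha+(0.9-Cc_0)\,\epsilon z^2>\log\alpha
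\]
for small $c_0$. This proves (b). Lower limits are handled by changing signs. \qed

\section{Technical Lemmas}

\begin{lemma}[Smoothed Edgeworth expansion]\label{edge}
For every $C_0\ge1$ there are $A_0,C$ with the following property. Let $z\ge1$, $\delta>0$, $k=z^2\delta$ and $\tau^2=A_0\delta\le1$. Let $U_1,\dots,U_n,\zeta$ be independent, and put
\[
\upsilon_i=|\E U_i|+\E U_i^2,\quad a_1=\sum\E U_i,\quad a_2=\sum\E U_i^2,\quad a_3=\sum\E[U_i^3\one\{|U_i|\le1\}].
\]
Suppose that
\[
\max\upsilon_i\le C_0\delta,\qquad \sum\upsilon_i\le C_0z^2,\qquad \sum\E(U_i^2\wedge U_i^4)\le C_0k,\qquad a_2\ge z^2/4 .
\]
Suppose also that $|\E\zeta|+\E\zeta^2\le C_0\tau^2$, and that $\E e^{\mathrm is\zeta}=0$ for $|s|>1/\tau$. Let $f_E=g_{a_2}-\frac{a_3}6g_{a_2}'''$. Then $\sum U_i+\zeta-a_1$ has a density $f$, and
\[
\sup_y|f(y)-f_E(y)|\le C\delta/z,\qquad \sup_y\Big|\int_{-\infty}^y(f-f_E)\Big|\le C\delta .
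\]
\end{lemma}

For the next lemma, take the setting of Section \ref{sec4} with $\sigma=1$. For $p\in\mathcal P$, let
\[
\mathsf s(p)_i=\operatorname{sign}(p(X_i))\,(|p(X_i)|-r_i)_+,\qquad \omega(y)=\max\{p(0):p\in\mathcal P,\ \|\mathsf s(p)\|\le y\}.
\]
The vector $\mathsf s(p)$ lists the values of $\operatorname{sign}(p(x))(|p(x)|-M|x|^\beta)_+$. This function satisfies Assumption \ref{a1} and equals $p(0)$ at $0$. The duality in part (i) is classical \cite{SY,Don}.

\begin{lemma}[Least favorable functions]\label{SYlemma}
Let $h\le h_0$ and $y\in[z,2z]$. Let $p_y$ attain $\omega(y)$, and put $f^y=\mathsf s(p_y)$ and $w^y=f^y/\sum_if_i^y$.
\begin{enumerate}[label=(\roman*)]
\item We have $\|f^y\|=y$ and $\sum_if_i^y>0$. The weights $w^y$ reproduce $\mathcal P$, and
\[
\omega(y)=B(w^y)+y\|w^y\|=\min_w\{B(w)+y\|w\|\}.
\]
In particular $R^*=\omega(z)$, and we set $w^*=w^z$.
\item There is a set $J=\{i:|X_i|\le Ch\}$ with $|J|\asymp nh$ such that, for $|\epsilon|\le h^\beta$, the vector $\mathsf s(p_y+\epsilon)$ vanishes outside $J$ and has entries bounded by $Ch^\beta$. Moreover $\omega(y)\asymp z\|w^y\|\asymp h^\beta$, and $N\ge cnh$ for the weights $w^y$.
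\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{edge}.}
Let $\varphi_i$ be the characteristic function of $U_i$, and let $|s|\le1/\tau$. For large $A_0$,
\[
|\varphi_i(s)-1|\le\upsilon_i(|s|+s^2)\le2C_0/A_0\le\tfrac12 .
\]
So $\log\varphi_i=\varphi_i-1+O(\upsilon_i^2(s^2+s^4))$, and $\sum\upsilon_i^2\le C_0^2k$. Expand $e^{\mathrm isU_i}$ to third order where $|U_i|\le1$, with remainder at most $s^4U_i^4$. Expand it to second order elsewhere, with remainder at most $s^2U_i^2$. This gives
\[
\sum\log\varphi_i(s)=\mathrm ia_1s-a_2s^2/2-\mathrm ia_3s^3/6+R(s),\qquad |R(s)|\le C'k(s^2+s^4),
\]
where $C'$ depends only on $C_0$. For large $A_0$ we have $|R(s)|\le2C'z^2s^2/A_0\le z^2s^2/16$. Also $a_3^2\le C_0^2z^2k$ and $|\E e^{\mathrm is\zeta}-1|\le C\delta(|s|+s^2)$.

The characteristic function of $\sum U_i+\zeta-a_1$ therefore differs from the transform $e^{-a_2s^2/2}(1-\mathrm ia_3s^3/6)$ of $f_E$ by at most
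\[
C\big\{k(s^2+s^4)+z^2ks^6+\delta(|s|+s^2)\big\}e^{-z^2s^2/16}.
\]
For $|s|>1/\tau$ the characteristic function vanishes, and the transform of $f_E$ is at most $C\tau^2s^2e^{-z^2s^2/16}$ in modulus. So the bound holds for all $s$. Its integral is $O(\delta/z)$, and its integral against $ds/|s|$ is $O(\delta)$. Fourier inversion gives both claims. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{SYlemma}.}
We have $h\ge n^{-1/3}$, and $h\le h_0$ forces $n$ to be large. For fixed $a>0$ and $p(x)=\sum_j\mathsf c_j(x/h)^j$ in $\mathcal P$,
\begin{equation}\label{equiv}
\sum_{|X_i|\le ah}p(X_i)^2\ge c_a\,nh\,\max_j\mathsf c_j^2 .
\end{equation}
To see this, take $S+1$ subintervals of $[0,ah]$ whose lengths and gaps are of order $h$. In each, pick the design point where $|p|$ is smallest, and apply Lagrange interpolation at these points.

(i) By \eqref{equiv} the feasible set is compact, so the maximum exists. The constraint is active, since otherwise a positive constant could be added to $p_y$. The map $p\mapsto\|\mathsf s(p)\|^2$ is convex and continuously differentiable, and it vanishes at $p=0$. Its derivative in the direction $P$ is $2\sum\mathsf s(p)_iP(X_i)$. The Lagrange condition gives $\lambda>0$ with $P(0)=\lambda\sum f_i^yP(X_i)$ for all $P\in\mathcal P$. Thus $w^y=\lambda f^y$ reproduces $\mathcal P$. For any reproducing weights $w$,
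\[
\omega(y)=\sum w_ip_y(X_i)\le\sum w_if_i^y+B(w)\le y\|w\|+B(w),
\]
with equality for $w=w^y$.

(ii) Since $|p_y(X_i)|\le|f_i^y|+r_i$, we have $\sum_{|X_i|\le h}p_y(X_i)^2\le Cnh^{2\beta+1}$. By \eqref{equiv}, the coefficients $\mathsf c_j$ of $p_y$ are $O(h^\beta)$. Hence $|p_y(x)+\epsilon|\le Ch^\beta(1+|x/h|^S)$. As $\beta>S$, this gives the claims on the support and the size of $\mathsf s(p_y+\epsilon)$. It also gives $\omega(y)\le Ch^\beta$.

The constant polynomial $ch^\beta$ is feasible for small $c$, so $\omega(y)\ge ch^\beta$. By (i), $z\|w^y\|\le\omega(y)$. By the Cauchy--Schwarz inequality, $z\|w^y\|\ge z|J|^{-1/2}\ge ch^\beta$.

Finally, the coefficient bound and $p_y(0)\ge ch^\beta$ give $f_i^y\ge ch^\beta/2$ for $|X_i|\le ah$, with $a$ small. Together with \eqref{equiv}, this yields
\[
\Pi_{ii}=\sup_{P\in\mathcal P\setminus\{0\}}\frac{(f_i^yP(X_i))^2}{\sum_j(f_j^yP(X_j))^2}\le\frac C{nh},
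\]
so that $N\ge cnh$. \qed

\end{document}
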